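# FINITE SIZE SCALING ON THE SPIN-GLASS–FERROMAGNET BOUNDARY OF DERRIDA'S MODEL WITH FIXED $p$

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Ising $p$-spin glass with a ferromagnetic bias is treated rigorously at fixed $p$, without the random energy approximation. For $p\ge10$ the correction of order $\sqrt N$ to the free energy is found along the whole boundary between the spin glass and the ferromagnet, zero temperature included. The mean magnetization on this boundary tends to half of its ferromagnetic value. The transition is rounded over a window of width $N^{-1/2}$ with a Gaussian profile. For $4\le p\le9$ the orders of the correction and of the window are established.

## 1. Introduction.

Derrida's $p$-spin glass [1] with a ferromagnetic bias describes the decoding of Sourlas codes [2].

Hakobyan, Sahakyan and Daj [3] replaced this model by its limit $p\to\infty$, the random energy model with one shifted level. On the boundary between the spin glass and the ferromagnet they found a term of order $\sqrt N$ in the free energy and the magnetization $1/2$, together with logarithmic corrections. At zero temperature this is the problem of orthogonal codes, treated rigorously in [4].

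At finite $p$ the levels are correlated, and replica symmetry is fully broken at low temperature [5]. The boundary was studied with replicas in [6], and its reentrance was proved in [7]. Central limit theorems for magnetized phases are known for even $p$ [8]. They centre the free energy at its finite size mean, so they cannot decide which phase wins on the boundary. For that, both means are needed up to $o(\sqrt N)$. Aronow and Lopatto [9] reached this accuracy for the Sherrington–Kirkpatrick model in zero field.

Here we prove the $\sqrt N$ law and the one-half law for the $p$-spin Hamiltonian itself, for every fixed $p\ge10$, even or odd. We also find the scaling functions across the boundary (Theorems 1 and 2). For $4\le p\le9$ we obtain bounds only (Theorem 3). We do not treat $p=3$, and we do not identify the terms that replace the logarithms of [3] at finite $p$.

Appendix B adapts the method of [9]. The optimized interpolation, the Brascamp–Lieb estimate at a fixed spin configuration and the averaging over quantiles are theirs. We add three ingredients:

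- a treatment of fixed magnetization and of the degeneracy of $r^p$ at $r=0$;
- a version of Guerra's bound [10] for many magnetizations at once;
- an extrapolation from fractional moments to the limit law, based on the convexity theorems of Chen and Ehrhard [11].

## 2. The correction to the free energy.

Fix $p\ge4$. For $\sigma\in\{\pm1\}^N$ let
$$\mathcal H(\sigma)=-\sum_{i_1<\dots<i_p}\Big(J\frac{N}{\binom Np}+g_{i_1\dots i_p}\sqrt{N\big/\tbinom Np}\Big)\sigma_{i_1}\cdots\sigma_{i_p}=-JN\xi_N(m)-H(\sigma).\tag{1}$$
The $g$'s are independent standard normal variables, and $m=N^{-1}\sum\sigma_i$. The polynomial $\xi_N$ has degree $p$ and $\xi_N(1)=1$. Its coefficients differ by $O(1/N)$ from those of $\xi(r)=r^p$. We have $\mathbb EH(\sigma)H(\sigma')=N\xi_N(R)$, where $R=\sigma\cdot\sigma'/N$.

Put $F_N=\beta^{-1}\ln\sum_\sigma e^{-\beta\mathcal H(\sigma)}$ and let $\langle\cdot\rangle$ be the Gibbs average. At $\beta=\infty$ these mean $\max(-\mathcal H)$ and the average over ground states. We take $1\le\beta\le\infty$, which contains the whole spin-glass phase (Appendix D). Positive constants $c,C$ may depend on $p$, $\beta$ and the parameter $\tau$ below. In Lemmas 1, 3 and 4 they depend only on $p$.

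An order parameter is a bounded, nondecreasing, right-continuous function $\gamma:[0,1)\to[0,\beta]$. For $\beta<\infty$ we put $\gamma(0-)=0$ and $\gamma(1)=\beta$, so that $d\gamma$ is a measure of mass $\beta$ on $[0,1]$. Let $\Phi=\Phi_\gamma$ solve
$$\partial_r\Phi+\tfrac12\xi''(\Phi_{xx}+\gamma\Phi_x^2)=0,\qquad \Phi(1,x)=\beta^{-1}\ln2\cosh\beta x,\tag{2}$$
with $\Phi(1,x)=|x|$ at $\beta=\infty$. With $\theta=r\xi'-\xi$, the Parisi functional is $\mathcal P(\gamma,h)=\Phi(0,h)-\frac12\int_0^1\gamma\,d\theta$. It is jointly convex in $(\gamma,h)$ [12]. For $0\le\lambda\le1$ and $|\mu|\le1$ define
$$S(\lambda,\mu)=\inf_{\gamma\ge\lambda,\;h\in\mathbb R}\big[\mathcal P(\gamma,h)-h\mu\big],\tag{3}$$
and put $S(\mu)=S(0,\mu)$, $f=S(0)$ and $v(\mu)=2\partial_\lambda S(0+,\mu)$.

The function $S(\lambda,\cdot)$ is even, concave and continuous. By the Parisi formula [13], $f$ is the limiting free energy at $J=0$. A state of magnetization $\mu$ has the free energy $S(\mu)+J\mu^p$, so the ferromagnet appears at
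$$J_c=\min_{0<\mu\le1}\frac{f-S(\mu)}{\mu^p}.\tag{4}$$
Let $\mathcal M$ be the set of minimizers in (4). For fixed real $\tau$ we study
$$J=J_c+\tau/\sqrt N.\tag{5}$$

We need five lemmas, which are proved in the appendices. Put
$$\iota(\mu)=(1-\mu)\sqrt{2\ln\tfrac{2}{1-\mu}},\qquad\omega(\mu)=\sqrt p\,\mu^{p-1}/\iota(\mu).$$

**Lemma 1.** *There are $K>0$ and $q_0\in(0,1/4]$, depending only on $p$, such that $2|\mu|^p\le\mu^2/(4K)$ for $\mu^2\le q_0$ and the following holds. Let $\beta<\infty$ and $|\mu|<1$. The infimum $S(\mu)$ is attained. For a minimizer $(\gamma,h)$ put $q_1=\min\operatorname{supp}d\gamma$ and $\gamma^{\lambda,q}=(1-\lambda/\beta)\gamma+\lambda1_{[q,1]}$.*

*(a) $\Phi_x(0,h)=\mu$, $\;\mu^2\le q_1<1$, $\;\int_0^1\gamma\,dr\le K$, and $\partial_h^2\mathcal P(\gamma^{\lambda,q},\cdot)\le K$. If $\mu=0$, then $h=0$, $v(0)=0$, and $\gamma$ is constant on $[0,q_0)$.*

*(b) $\mu^{2p}\le v(\mu)\le1$, and*
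$$S(\mu)+\tfrac12\lambda v(\mu)\le S(\lambda,\mu)\le\mathcal P(\gamma^{\lambda,0},h)-h\mu\le S(\mu)+\tfrac12\lambda v(\mu)+C\lambda^2,\tag{6}$$
$$\mathcal P(\gamma^{\lambda,q_1},h)-h\mu\le S(\mu)+C\lambda^2.\tag{7}$$

*(c) If $\mu>0$, then $\Phi_{xx}(0,x)\le\iota(\Phi_x(0,x))/(\sqrt p\,\mu^{p-1})$ for all $x$. Also $S''\le-\omega$ on $(0,1)$ as distributions.*

*(d) $0\le S(\lambda,\mu)\le1.2$, $\;c\le J_c\le f$, and $S(\mu)\le f\big(1-\mu^2/(4\ln2)\big)$. The set $\mathcal M$ is nonempty, and its points satisfy $\mu^{p-2}\ge1/(4\ln2)$ and $\mu\le1-c$.*

*(e) Raising $\beta$ to any $\beta'\le\infty$ lowers $S(\lambda,\mu)$ by an amount in $[0,\beta^{-1}\ln2]$. The statements about $S$, $v$, $J_c$ and $\mathcal M$ also hold at $\beta=\infty$.*

**Lemma 2.** *Let $p\ge10$ and $\epsilon_p=2e^{1-0.688p}$. Then $\mathcal M$ is a single point $\mu_*>1-\epsilon_p$, and*
$$J_c\,p(p-1)\mu^{p-2}\le\tfrac23\,\omega(\mu)\qquad(1-\epsilon_p\le\mu<1).\tag{8}$$

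For a possible value $\mu$ of $m$, and for a set $A$ of such values, put
$$F_{N,\mu}=\beta^{-1}\ln\sum_{m(\sigma)=\mu}e^{\beta H(\sigma)},\qquad Y(A)=\max_{\mu\in A}\,[F_{N,\mu}+NJ\mu^p].$$
These are convex $\sqrt N$-Lipschitz functions of $g$. Put $\phi_\mu(\lambda)=(N\lambda)^{-1}\ln\mathbb Ee^{\lambda F_{N,\mu}}$, and define $\phi_A$ from $Y(A)$ in the same way. Then
$$0\le\phi_A(\lambda)-\max_{\mu\in A}[\phi_\mu(\lambda)+J\mu^p]\le\frac{\ln(N+1)}{N\lambda}.\tag{9}$$

**Lemma 3.** *Let $\beta\le N$, $\;N^{-1/2}\le\lambda\le1/2$, $\;|\mu|<1$, and $\mathcal E=N^{-2/3}\lambda^{-1/3}\ln N$.*

*(a) $\phi_\mu(\lambda)\le\mathcal P(\gamma,h)-h\mu+C\mathcal E$ for every $h$ and every $\gamma\ge\lambda$ that is constant on $[0,q_0)$.*

*(b) $\phi_\mu(\lambda)\ge S(\lambda,\mu)-C\mathcal E$ if $\mu^2\ge q_0$, and $\phi_\mu(\lambda)\ge f-C\mathcal E$ if $|\mu|\le1/N$.*

**Lemma 4.** *Let $\beta\le N$, $\;0<\lambda\le1$ and $A\subset[1/2,1)$. For each $\mu\in A$ take $h_\mu\in\mathbb R$, $q_\mu\in[1/4,1)$ and an order parameter $\gamma_\mu$. Assume that $\gamma_\mu=0$ on $[0,q_\mu)$, $\;\gamma_\mu(q_\mu)\ge\lambda$ and $\int\gamma_\mu\,dr\le K+1$. Put*
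$$\psi_\mu(z)=\Phi_{\gamma_\mu}\big(q_\mu,h_\mu+z\sqrt{\xi'(q_\mu)}\big),\qquad\Omega^2=\max_{\mu,\mu'\in A}\int(\psi_\mu'-\psi_{\mu'}')^2e^{-|z|}dz.$$
*Then*
$$\mathbb EY(A)\le N\max_{\mu\in A}\big[\mathcal P(\gamma_\mu,h_\mu)-h_\mu\mu+J\mu^p\big]+C\Omega\sqrt N+C\lambda^{-1}\ln N.$$

From now on $\lambda_N=N^{-2/7}$ and $\delta_N=N^{-4/7}\ln N$. For $\lambda\in\{\lambda_N,2\lambda_N\}$ the quantities $\mathcal E$, $\lambda^2$ and the error in (9) are all $O(\delta_N)$.

**Lemma 5.** *Let $Y$ be a convex $\sqrt N$-Lipschitz function of $g$, and let $v=0$ or $c\le v\le1$. Suppose that $\mathbb EY\le N(f+C\delta_N)$ and*
$$\Big|\frac1{N\lambda}\ln\mathbb Ee^{\lambda Y}-f-\frac{\lambda v}2\Big|\le C\delta_N\qquad\text{for }\lambda\in\{\lambda_N,2\lambda_N\}.$$
*Then $Y$ can be coupled with a standard normal $G$ so that $\mathbb E\big|(Y-Nf)/\sqrt N-\sqrt v\,G\big|\le CN^{-1/30}$.*

Now let $p\ge10$ and $v_*=v(\mu_*)$. If $\beta=\infty$, we make the estimates at $\beta=N$. This changes each $F_{N,\mu}$ by at most $\ln2$, and it changes $f$ and $J_c$ by $O(1/N)$. Since $(S+J_c\mu^p)''\le-\omega/3$ near $\mu_*$, it changes $\mu_*$ by $O(N^{-1/2})$. The functions $S(\lambda,\cdot)$ are bounded and concave, hence uniformly Lipschitz near $\mu_*$. So (6) with $\lambda=N^{-1/4}$ shows that $v_*$ changes by $O(N^{-1/4})$. All these changes are below our accuracy, and we may assume $\beta\le N$.

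Put $\eta=N^{-1/7}\ln N$. Divide the magnetizations into $A_0=\{|\mu|\le\eta\}$, $A_1=\{|\mu-\mu_*|\le\eta\}$ and the remainder $A_2$. For even $p$ we keep only $\mu\ge0$, since $F_{N,-\mu}=F_{N,\mu}$. With $Z_j=(Y(A_j)-Nf)/\sqrt N$ we have
$$\frac{F_N-Nf}{\sqrt N}=\max(Z_0,Z_1,Z_2)+O\Big(\frac{\ln N}{\sqrt N}\Big).\tag{10}$$
In the next three steps $\lambda\in\{\lambda_N,2\lambda_N\}$, and $N$ is large enough that $0\le J\le2$.

*The spin glass.* Let $\gamma$ be the minimizer for $S(0)$. Use $\gamma^{\lambda,0}$ and $h=\mu/K$ in Lemma 3(a). By Lemma 1(a) and (6),
$$\phi_\mu(\lambda)+J\mu^p\le f-\frac{\mu^2}{4K}+C\delta_N\qquad(\mu^2\le q_0).\tag{11}$$
Together with Lemma 3(b) and (9), this gives $|\phi_{A_0}(\lambda)-f|\le C\delta_N$. Jensen's inequality gives $\mathbb EY(A_0)\le N\phi_{A_0}(\lambda)$. Lemma 5 with $v=0$ yields
$$\mathbb E|Z_0|\le CN^{-1/30}.\tag{12}$$

*The ferromagnet.* First take $J=J_c$. Since $\mu_*$ maximizes $S+J_c\mu^p$, the number $-h_*=-J_cp\mu_*^{p-1}$ is a supergradient of $S$ at $\mu_*$. By convex duality, $S(\mu_*)$ has a minimizer of the form $(\gamma,h_*)$.

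For $\mu=\mu_*+x\in A_1$ put $h_\mu=h_*+\frac9{10}\omega_*x$, where $\omega_*=\omega(\mu_*)$. Joint convexity gives
$$\mathcal P(\gamma^{\lambda,q},h_\mu)\le\tfrac9{10}\mathcal P(\gamma,h_*+\omega_*x)+\tfrac1{10}\mathcal P(\gamma^{10\lambda,q},h_*).$$
By Lemma 1(a,c) and (8),
$$\mathcal P(\gamma,h_*+\omega_*x)\le\mathcal P(\gamma,h_*)+\mu_*\omega_*x+(\tfrac12+o(1))\omega_*x^2,$$
$$J_c\mu^p\le J_c\mu_*^p+h_*x+(\tfrac13+o(1))\omega_*x^2.$$
Combine these and subtract $h_\mu\mu$. The linear terms cancel, and the coefficient of $\omega_*x^2$ is $\frac9{20}-\frac9{10}+\frac13+o(1)<0$. So (6) and (7) give, for all $\mu\in A_1$,
$$\mathcal P(\gamma^{\lambda,q},h_\mu)-h_\mu\mu+J_c\mu^p\le f+C\lambda^2+\begin{cases}\lambda v_*/2,&q=0,\\0,&q=q_1.\end{cases}\tag{13}$$

The case $q=0$ and Lemma 3(a) bound $\phi_{A_1}$ from above. Lemma 3(b) at the magnetization nearest to $\mu_*$, together with (6), bounds it from below. Thus $|\phi_{A_1}(\lambda)-f-\lambda v_*/2|\le C\delta_N$.

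Use the case $q=q_1$ in Lemma 4. The functions $\psi_\mu'$ are translates by $O(\eta)$ of one bounded monotone function, so $\Omega\le C\sqrt\eta\le C\sqrt N\delta_N$. Hence $\mathbb EY(A_1)\le N(f+C\delta_N)$, and Lemma 5 applies.

Passing from $J_c$ to (5) adds $\tau\mu_*^p+O(\eta)$ to $Z_1$. Therefore
$$\mathbb E|Z_1-\zeta|\le CN^{-1/30},\qquad\zeta=\tau\mu_*^p+\sqrt{v_*}\,G.\tag{14}$$

*The remainder.* For $\mu^2>q_0$, Lemma 3(a) and (6) give $\phi_\mu(\lambda_N)\le S(\mu)+C\lambda_N$. This also holds at $|\mu|=1$, where $\phi_\mu(\lambda)=\lambda/2$. For the same $\mu$, Lemmas 1(c,d) and 2 give
$$S(\mu)+J_c\mu^p\le f-c(\mu-\mu_*)^2.$$
When $\beta=N$, the constant is independent of $N$ by Lemma 1(e). With (11) we get $\phi_{A_2}(\lambda_N)\le f-c\eta^2$. The exponential Markov inequality then gives
$$\mathbb P(Z_2>-1)+\mathbb E\max(Z_2,0)\le C/N.\tag{15}$$

Inserting (12), (14) and (15) into (10) proves the following.

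**Theorem 1.** *Let $p\ge10$, $\;1\le\beta\le\infty$ and $J=J_c+\tau/\sqrt N$. For each $N$ the disorder can be coupled with a standard normal $G$ so that*
$$\mathbb E\Big|\frac{F_N-Nf}{\sqrt N}-\max\big(\tau\mu_*^p+\sqrt{v_*}\,G,\;0\big)\Big|\le CN^{-1/30}.$$
*In particular, on the boundary $J=J_c$,*
$$\mathbb EF_N=Nf+\sqrt{\frac{v_*N}{2\pi}}+O(N^{7/15}).\tag{16}$$

## 3. The magnetization across the boundary.

Put $\rho=N^{-1/60}$ and consider the event
$$|Z_0|\le\rho,\qquad|Z_1-\zeta|\le\rho,\qquad|\zeta|>3\rho,\qquad Z_2\le-1.$$
By (12), (14), (15) and the bounded density of $\zeta$, its probability is at least $1-C\rho$.

Suppose that it occurs. If $\zeta>0$, then $Y(A_1)$ exceeds both $Y(A_0)$ and $Y(A_2)$ by at least $\rho\sqrt N$. If $\zeta<0$, then $Y(A_0)$ exceeds the other two by that amount. The winning set, with its mirror image when $p$ is even, carries all of the Gibbs measure except a mass $O(Ne^{-\rho\sqrt N})$. On it $|m|$ is within $\eta$ of $\mu_*1\{\zeta>0\}$. This proves our principal result.

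**Theorem 2.** *Under the assumptions of Theorem 1, and with the same $G$,*
$$\mathbb E\Big\langle\Big||m|-\mu_*1\{\tau\mu_*^p+\sqrt{v_*}\,G>0\}\Big|\Big\rangle\le CN^{-1/60}.$$
*Hence, with $\mathcal N$ the standard normal distribution function,*
$$\mathbb E\langle|m|\rangle=\mu_*\,\mathcal N\Big(\frac{\tau\mu_*^p}{\sqrt{v_*}}\Big)+O(N^{-1/60}).\tag{17}$$
*On the boundary the limit is $\mu_*/2$. For odd $p$ one may replace $|m|$ by $m$.*

Thus on the boundary a large sample is either a ferromagnet or a spin glass, each with probability close to $1/2$.

As $p\to\infty$, Lemmas 1(b) and 2 show that $\mu_*$ and $v_*$ tend to 1 exponentially fast. In the units of [3], $\beta=B/\sqrt2$ and $J=\sqrt2J_0$. The constants in (16) and (17) then tend to those of [3]: the term $B\sqrt N/(2\sqrt\pi)$ in $\mathbb E\ln Z$, and the magnetization $1/2$.

## 4. Smaller values of $p$.

For $4\le p\le9$ we have not shown that $\mathcal M$ is a single point. The following argument works for every $p\ge4$. As before, $\beta=\infty$ is replaced by $\beta=N$.

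The bounds (11) and (12) did not use Lemma 2. By Lemma 1(d), $S(\mu)+J_c\mu^p\le f-c$ for $q_0<\mu^2\le1/4$, and also for $\mu\le-1/2$ when $p$ is odd. These magnetizations are negligible, as in (15).

Take any $\mu_*\in\mathcal M$, and let $A_1$ consist only of the magnetization nearest to it. With $h_\mu=h_*$, the bound (13) follows directly from (6) and (7), up to $O(1/N)$. So (14) holds for this set. Moreover
$$1\ge\sqrt{v(\mu_*)}\ge\mu_*^p\ge(4\ln2)^{-2}>0.13.$$
This gives the lower bounds in Theorem 3 below.

Next apply Lemma 4 at $J_c$ to all $\mu\in[1/2,1)$. For each $\mu$ use its own minimizer, modified as in (7). Since $\Omega\le C$ always, we get $\mathbb EY(\{\mu\ge1/2\})\le Nf+C\sqrt N$. The single configuration with $\mu=1$ only changes $C$. Gaussian concentration then gives $\mathbb EF_N\le Nf+C\sqrt N$.

Let $w_N(\tau)=\mathbb E\langle1\{|m|\ge1/2\}\rangle$. A negative $\tau$ lowers $Y(\{\mu\ge1/2\})$ by at least $2^{-p}|\tau|\sqrt N$. Hence $\limsup_Nw_N(\tau)\to0$ as $\tau\to-\infty$.

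Finally, by (1), changing $\tau$ to $\tau'$ translates $g$ by a vector of length $|\tau-\tau'|$. The Cauchy–Schwarz inequality gives
$$1-w_N(\tau)\ge e^{-(\tau-\tau')^2}(1-w_N(\tau'))^2.$$
Taking $\tau'$ very negative completes the proof of the following.

**Theorem 3.** *Let $p\ge4$ and $1\le\beta\le\infty$. At $J=J_c$ and for large $N$,*
$$\tfrac1{20}\sqrt N\le\mathbb EF_N-Nf\le C\sqrt N.$$
*For $\tau\ge0$, $\;\liminf_Nw_N(\tau)\ge\mathcal N(\tau/8)$. For every $\tau$, $\;\limsup_Nw_N(\tau)<1$, and this upper limit tends to $0$ as $\tau\to-\infty$.*

## Appendix A

Here we collect the properties of the Parisi recursion and prove Lemma 1. Until part (e), $\beta<\infty$.

A *profile* is a $C^1$ function $\Xi$ on $[0,1]$ that equals $\xi$ on $[1/2,1]$. We also require, for some $a\in[0,1/2)$, that $\Xi=\Xi'=0$ on $[0,a]$, $\;\Xi\in C^2[a,1]$, and $\Xi''>0$ on $(a,1]$. Put $\Theta=r\Xi'-\Xi$. Replacing $\xi,\theta$ by $\Xi,\Theta$ defines $\mathcal P^\Xi$ and $S^\Xi$.

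Take at least two configurations in $\{\pm1\}^n$, with energies $E(\sigma)$, and take $0<\kappa\le1$. Let $U$ solve
$$\partial_rU+\tfrac\kappa2\Xi''(\Delta U+\gamma|\nabla U|^2)=0,\qquad U(1,x)=\beta^{-1}\ln\sum_\sigma e^{\beta(E(\sigma)+x\cdot\sigma)}.\tag{A.1}$$
For a step function $\gamma$, the solution is obtained by iterating Gaussian averages $U\mapsto b^{-1}\ln\mathbb Ee^{bU}$, where $b$ is the current value of $\gamma$. So $U$ is jointly convex in $x$ and the energies. As in [12, 9], its derivatives in these variables are bounded and depend continuously on $\gamma\in L^1$. It is therefore enough to check the identities below for step functions.

Let $dX=\kappa\Xi''\gamma\nabla U\,dr+\sqrt{\kappa\Xi''}\,dW$, with $W$ a Brownian motion. Then sample $\sigma$ with weight $e^{\beta(E(\sigma)+X_1\cdot\sigma)}$. Write $\mathbb E_r$ for conditioning on the energies and on $X$ up to time $r$. Let $M_r=\mathbb E_r\sigma$, let $V_r$ be the conditional covariance matrix of $\sigma$, and let $D_r=\nabla^2U(r,X_r)$. Itô's formula gives $M_r=\nabla U(r,X_r)$ and
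$$V_r=\mathbb E_r\Big[V_1+\int_r^1\kappa\Xi''D^2\Big],\qquad D_r=\mathbb E_r\Big[\beta V_1+\int_r^1\kappa\Xi''\gamma D^2\Big].\tag{A.2}$$
Hence $\gamma(r)V_r\preceq D_r$. The function $\Gamma(r)=\mathbb E|M_r|^2/n$ satisfies $\Gamma'=\kappa\Xi''\,\mathbb E\|D_r\|^2/n$, with the Frobenius norm.

Linearizing (A.1) shows that the derivative of $U(0,X_0)/n-\frac\kappa2\int\gamma\,d\Theta$ in the direction $\tilde\gamma-\gamma$ is
$$\int\Pi\,d(\tilde\gamma-\gamma),\qquad\Pi(q)=\frac\kappa2\int_q^1\Xi''(r)\,(\Gamma(r)-r)\,dr.\tag{A.3}$$
At a minimizer under the constraint $\gamma\ge\lambda$, the measure $\nu=d\gamma-\lambda\delta_0$ is therefore carried by the minimum points of $\Pi$. Since $\Gamma(1)<1$, the point 1 is not in its support. Call a support point $q$ *regular* if $q>a$ or $q=a=0$. At regular points, minimality of $\Pi$ gives
$$\Gamma(q)=q,\qquad\Gamma'(q+)\le1.\tag{A.4}$$

For the rest of this appendix, $n=\kappa=1$, $E=0$ and $X_0=h$. Comparison with the terminal conditions $\pm x$ gives
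$$\Phi(r,x)-\tfrac12\int_r^1\gamma\,d\Theta\ge|x|+\tfrac12\int_r^1\gamma(u)\,\Xi''(u)(1-u)\,du.\tag{A.5}$$
A constant $\gamma=b\le\beta$ gives $\mathcal P^\Xi(b,0)\le b^{-1}\ln2+b/2$. Taking $b=1$, we see that $0\le S^\Xi\le1.2$. By (A.5) and compactness, minimizers exist for $|\mu|<1$. They satisfy
$$\Phi_x(0,h)=\mu,\qquad\Gamma\ge\Gamma(0)=\mu^2,\qquad\gamma(3/4)+\int_0^1(1-r)\gamma\,dr\le C.$$

Start the diffusion at $(r,x)$ with $r\le1/2$. Since $\mathbb E\int\Xi''D^2\le1$, (A.2) gives $\Phi_{xx}(r,x)\le\mathbb ED_u+\gamma(3/4)$ for $u\in[1/2,3/4]$. Average against $\xi''(u)\,du$ and apply Cauchy–Schwarz:
$$\Phi_{xx}(r,x)\le\gamma(3/4)+\big(\xi'(3/4)-\xi'(1/2)\big)^{-1/2}.$$
Choose $K$ larger by 1 than the resulting uniform bound for minimizers. Then $K$ also bounds this derivative for $\gamma^{\lambda,q}$. Choose $q_0$ as in Lemma 1, and so small that $K^2\xi'(r)\le r/2$ on $[0,q_0]$.

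**Gap property.** *Suppose that $a=0$ and $K^2\Xi'(r)<r$ on $(0,q_0]$. If $\mu=0$ or $q_0\le\mu^2<1$, then every minimizer for $S^\Xi(\lambda,\mu)$ is constant on $[0,q_0)$.*

Indeed, on $(0,q_0)$ we have $\Gamma(r)\le K^2\Xi'(r)<r$ in the first case and $\Gamma(r)\ge\mu^2>r$ in the second. By (A.4), this interval contains no support point.

Now let $\Xi=\xi$, and let $(\gamma,h)$ be a minimizer for $S(\mu)$.

**Parts (a) and (b).** By (A.4), $q_1=\Gamma(q_1)\ge\mu^2$. By (A.2) and (A.4),
$$\Phi_{xx}(0,h)=\int(1-\Gamma)\,d\gamma=\int(1-q)\,d\gamma(q)=\int_0^1\gamma\,dr.\tag{A.6}$$

On $[0,q_1]$ the diffusion has no drift. By the Hermite expansion, $\Gamma$ is there a power series in $\xi'(r)$ with nonnegative coefficients, so it is convex. If $\Gamma(r)<r$ at some $r<q_1$, the same inequality would hold on $[r,q_1)$. This would give $\Pi(r)<\Pi(q_1)$, which is impossible. So $\Gamma(r)\ge\max(r,\mu^2)$ on $[0,q_1]$.

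Put
$$v=2\big(\Pi(0)-\Pi(q_1)\big)=\int_0^{q_1}\xi''(\Gamma-r)\,dr.$$
Then $\mu^{2p}\le v\le1$. If $\mu=0$, then $h=0$ and $\Gamma(r)<r$ for small $r>0$. Hence $q_1=0$ and $v=0$.

Convexity and (A.3) give the first inequality in (6) with this $v$. Indeed, $d\tilde\gamma$ has mass at least $\lambda$ at 0 whenever $\tilde\gamma\ge\lambda$.

For the upper bounds put $k=\gamma^{\lambda,q}-\gamma$, so that $|k|\le\lambda$. The first variation in the direction $k$ is $\lambda(\Pi(q)-\Pi(q_1))$. Let dots denote derivatives along the segment from $\gamma$ to $\gamma+k$. At any point $\tilde\gamma$ of this segment, differentiating (2) gives
$$\ddot\Phi(0,h)=\mathbb E\int_0^1\xi''\big(\tilde\gamma\dot\Phi_x^2+2k\Phi_x\dot\Phi_x\big)dr.$$
It also shows that $\int_u^1\sqrt{\xi''}\,\dot\Phi_x\,dW$ equals $\frac12\int_u^1\xi''k\Phi_x^2\,dr$ minus its conditional mean at time $u$. Thus
$$\mathbb E\int_u^1\xi''\dot\Phi_x^2\,dr\le C\lambda^2(1-u)^2.$$
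Since $\int(1-u)^2d\tilde\gamma(u)\le C$, we obtain $\ddot\Phi(0,h)\le C\lambda^2$. This proves (6) and (7), and it shows that $v=v(\mu)$.

**Part (c).** Put $s^2=\xi'(q_1)\ge p\mu^{2p-2}$. For a standard normal $z$ let $k(z)=\frac12(1-\Phi_x(q_1,x+sz))\in[0,1]$. Then
$$y:=\mathbb Ek=\tfrac12(1-\Phi_x(0,x)),\qquad\Phi_{xx}(0,x)=2\,\mathbb E(-zk)/s.$$
Jensen's inequality gives $\exp(b\,\mathbb E(-zk)/y)\le e^{b^2/2}/y$ for all $b>0$. Hence $\mathbb E(-zk)\le y\sqrt{2\ln(1/y)}$, which is the first claim.

The smooth function $\mu'\mapsto\inf_x[\mathcal P(\gamma,x)-x\mu']$ touches $S$ from above at $\mu$. Its second derivative there is $-1/\Phi_{xx}(0,h)\le-\omega(\mu)$. As this holds at every $\mu\in(0,1)$, we get $S''\le-\omega$.

**Part (d).** Take the minimizer at $\mu=0$. The odd function $w=\Phi_{xxx}$ solves
$$\partial_rw+\tfrac12\xi''(w_{xx}+2\gamma\Phi_xw_x+6\gamma\Phi_{xx}w)=0.$$
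The maximum principle gives $w\le0$ for $x\ge0$. So $\Phi_{xx}(0,x)\le\chi:=\Phi_{xx}(0,0)$, and therefore $S(\mu)\le f-\mu^2/(2\chi)$.

We use the identity $\partial_\beta(\beta f)=\int(1-q^p)\,d\gamma(q)$ from [14]. Since $f$ is nonincreasing in $\beta$, (A.6) gives $\chi\le\min(\beta,f)$. Put $b=\min(\beta,\sqrt{2\ln2})$. The bound $f\le b^{-1}\ln2+b/2$ gives first $\chi\le b$, and then $\chi f\le2\ln2$. This proves the bound on $S$.

The ratio in (4) is thus at least $f\mu^{2-p}/(4\ln2)$. It equals $f$ at $\mu=1$, since $S(1)=0$ (take $\gamma=0$ and $h\to\infty$). Also $f\ge c$ by (c). Hence $\mathcal M\ne\emptyset$, $\;c\le J_c\le f$, and $\mu^{p-2}\ge1/(4\ln2)$ on $\mathcal M$.

For $\mu\in\mathcal M$ we have $\int_0^\mu\omega\le-S'(\mu-)\le1.2p$. Since $\int_0^1\omega=\infty$, this forces $\mu\le1-c$.

**Part (e).** Raising $\beta$ lowers the terminal condition and enlarges the set of order parameters, so it lowers $S$.

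Conversely, given $\gamma$ at $\beta'$, use $\min(\gamma,\beta)$ at $\beta$. Let $r$ be the first point where $\gamma\ge\beta$, or $r=1$ if there is none. At this point the left side of (A.5) for the truncated parameter is
$$\beta^{-1}\ln2\cosh\beta x+\tfrac\beta2\int_r^1\xi''(u)(1-u)\,du.$$
By (A.5), this exceeds the corresponding value for $\gamma$ by at most $\beta^{-1}\ln2$. On $[0,r)$ the two equations coincide, which proves the bound.

The estimates for $S$, including the expansion (6), are uniform in $\beta$. So they and their consequences pass to $\beta=\infty$. ∎

## Appendix B

Here we prove Lemma 3.

**Two profiles.** Because $\xi''(0)=0$, condition (A.4) says little near the origin. We therefore modify $\xi$ inside the gap. Put
$$\Xi_+=\xi+\varepsilon r^2\max(q_0-r,0)^3.$$
Let $\ell$ be the tangent line to $\xi$ at a small $a>0$. Let $\vartheta\ge0$ be smooth, equal to 1 on $[0,q_0/2]$ and to 0 on $[q_0,1]$. Put $\Xi_-=0$ on $[0,a]$ and $\Xi_-=\xi-\vartheta\ell$ on $[a,1]$.

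For small $\varepsilon$ and $a$, both functions are profiles, and $\Xi_-\le\xi\le\Xi_+$. Moreover $\Xi_+''\ge c$ on $[0,1]$ and $\Xi_-''\ge c$ on $[a,1]$. The gap property applies to $\Xi_+$.

If $\gamma$ is constant on $[0,q_0)$, then $\mathcal P^{\Xi_\pm}(\gamma,h)=\mathcal P(\gamma,h)$. Indeed, the profile on that interval enters only through $\Xi'(q_0)$ and $\Theta(q_0)$. It is therefore enough to prove
$$S^{\Xi_+}(\lambda,\mu)-C\mathcal E\le\phi_\mu(\lambda)\le S^{\Xi_-}(\lambda,\mu)+C\mathcal E.\tag{B.1}$$
Part (a) follows at once, and part (b) follows from the gap property. For $|\mu|\le1/N$ we also use concavity and nonnegativity, which give $S^{\Xi_+}(\lambda,\mu)\ge(1-|\mu|)S^{\Xi_+}(\lambda,0)$.

**Interpolation.** Let $\Xi=\Xi_\pm$. Use (A.1) on the set $\{m=\mu\}$, with $n=N$, $E=\sqrt t\,H$, $\kappa=1-t$ and $X_0=0$. Define
$$Q(t,\gamma)=\frac1{N\lambda}\ln\mathbb Ee^{\lambda U(0,0)}-\frac\kappa2\int\gamma\,d\Theta,\qquad Q(t)=\min_{\gamma\ge\lambda}Q(t,\gamma).$$
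From now on $\mathbb E$ includes the tilt of $g$ by $e^{\lambda U(0,0)}$. With this convention (A.3) and (A.4) remain valid. Relative to standard Gaussian $g$ and driftless $X$, the law of $(g,X,\sigma)$ has density proportional to
$$\exp\Big(\beta\big(\sqrt t\,H(\sigma)+X_1\cdot\sigma\big)-\int U(q,X_q)\,\nu(dq)\Big).\tag{B.2}$$
For step functions this follows by multiplying the successive tilts.

Let $R_q$ be the overlap of two independent samples of $\sigma$ under $\mathbb E_q$, so that $\mathbb ER_q=\Gamma(q)$. Gaussian integration by parts in (B.2) gives
$$\partial_tQ(t,\gamma)=-\frac12\int\mathbb E\big[\xi_N(R_q)-R_q\Xi'(q)+\Theta(q)\big]\nu(dq).\tag{B.3}$$
The diagonal terms cancel because $\xi_N(1)=\Xi(1)=1$. So $Q(t)$ is Lipschitz, and for almost every $t$ its derivative is (B.3) at a minimizer.

**The endpoints.** Clearly $Q(1)=\phi_\mu(\lambda)$. At $t=0$, the function $\tilde U(r,x)=\sum_i\Phi(r,x_i+h)$ solves the recursion on the whole cube in the field $h$. Let $\pi(r,x)$ be the conditional probability of $\{m=\mu\}$ in that product system. We claim that
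$$\gamma(r)^{-1}\ln\pi\le U+Nh\mu-\tilde U\le0.$$
The upper bound follows by comparison. The lower bound is an equality at $r=1$, and it stays true when $\gamma(r)$ is replaced by a smaller positive number. On an interval where $\gamma=b$, both $\pi$ and $e^{b(U+Nh\mu-\tilde U)}$ are martingales of the product system. So the lower bound propagates backwards.

Choose $h$ with $\Phi_x(0,h)=\mu$. The spins of the product system are then independent with mean $\mu$. So $\mu$ is the most likely value of $m$, and $\pi(0,0)\ge1/(N+1)$. Hence
$$|Q(0)-S^\Xi(\lambda,\mu)|\le\frac{\ln(N+1)}{N\lambda}\le C\mathcal E.\tag{B.4}$$

**A variance inequality.** Fix $0<t<1$ and a minimizer. At regular points, (A.4) and $\gamma V\preceq D$ give
$$\mathbb E\operatorname{tr}(D_qV_q)\le\frac{CN}{\kappa\gamma(q)},\qquad\mathbb E\|V_q\|^2\le\frac{CN}{\kappa\gamma(q)^2}.\tag{B.5}$$
Following [9], put $L_q=(\sigma\cdot M_q-|M_q|^2/2)/N$. We claim that, for bounded $k$,
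$$\operatorname{Var}\int k(q)L_q\,\nu(dq)\le N^{-2}\int k(q)^2\,\mathbb E\operatorname{tr}(D_qV_q)\,\nu(dq).\tag{B.6}$$

This inequality does not use minimality. By approximation it suffices to treat finitely supported $\nu$ and continuous $k$.

Condition on $\sigma$, and take $g$ and the standardized increments of $X$ as coordinates. Let $T_q$ be the linear map from these coordinates to $(g,X_q)$. Let $\mathsf D_q\succeq0$ be the Hessian of $U(q,\cdot)$ in $(g,x)$. By (B.2), the negative logarithm of the conditional density has Hessian
$$\mathsf A=I+\int T_q^{\mathsf T}\mathsf D_qT_q\,\nu(dq).$$

The Brascamp–Lieb inequality [15] bounds the conditional variance of a function $\Lambda$ by the conditional mean of $\nabla\Lambda^{\mathsf T}\mathsf A^{-1}\nabla\Lambda$. Take $\Lambda=\int kL_q\,d\nu$. Since $N\nabla L_q=T_q^{\mathsf T}\mathsf D_q(0,\sigma-M_q)$, Cauchy–Schwarz gives
$$\nabla\Lambda^{\mathsf T}\mathsf A^{-1}\nabla\Lambda=\sup_y\frac{(y\cdot\nabla\Lambda)^2}{y^{\mathsf T}\mathsf Ay}\le N^{-2}\int k^2\,(\sigma-M_q)^{\mathsf T}D_q(\sigma-M_q)\,d\nu.$$
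Permutations of the sites preserve both the joint law and $\Lambda$, and they act transitively on $\{m=\mu\}$. So $\mathbb E(\Lambda\mid\sigma)$ is constant, and averaging over $\sigma$ proves (B.6).

**Concentration of the overlap.** Expanding the spins about $M_q$ gives
$$N^2\operatorname{Var}R_q=\operatorname{Var}|M_q|^2+2\,\mathbb EM_q^{\mathsf T}V_qM_q+\mathbb E\|V_q\|^2,$$
$$N^2\operatorname{Var}L_q=\tfrac14\operatorname{Var}|M_q|^2+\mathbb EM_q^{\mathsf T}V_qM_q.$$
Hence $\operatorname{Var}R_q\le4\operatorname{Var}L_q+N^{-2}\mathbb E\|V_q\|^2$.

The measure $\nu$ is the image of Lebesgue measure on $(\lambda,\beta]$ under $q(w)=\inf\{r:\gamma(r)\ge w\}$, and $\gamma(q(w))\ge w$. Fix $u=2^j\lambda$ and put $b=N\kappa u^2$. Let $I_u$ be the interval of those $w\in(u,2u]$, $w\le\beta$, for which $q(w)$ is regular. We show that
$$\int_{I_u}\operatorname{Var}R_{q(w)}\,dw\le Cu\,b^{-2/3}\ln(2+b).\tag{B.7}$$

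This is trivial for $b\le1$. Otherwise split $I_u$ into at most $Cb^{1/3}$ intervals $I$, on each of which $q(w)$ varies by at most $b^{-1/3}$. For values $q\le q'$ from the same interval,
$$L_{q'}-L_q=\Lambda_{q,q'}+\frac{|M_{q'}-M_q|^2}{2N},\qquad\Lambda_{q,q'}=\frac{(\sigma-M_{q'})\cdot(M_{q'}-M_q)}N.$$
We have $|M_{q'}-M_q|^2\le4N$, and its mean is $N(q'-q)$. So (B.5) gives
$$\mathbb E\Lambda_{q,q'}^2\le N^{-2}\big(\mathbb E\|V_{q'}\|^2\;\mathbb E|M_{q'}-M_q|^4\big)^{1/2}\le Cb^{-1/2}b^{-1/6}.$$

For $w\in I$, let $I_-$ and $I_+$ be the parts of $I$ below and above $w$. Averaging the inequality $L_{q'}-L_q\ge\Lambda_{q,q'}$ over these parts gives
$$\bar L_-+\bar\Lambda_-\le L_{q(w)}\le\bar L_+-\bar\Lambda_+.$$
Since $\mathbb EL_q=q/2$, the means of $\bar L_\pm$ are within $b^{-1/3}$ of $\mathbb EL_{q(w)}$.

Each $\bar L_\pm$ has the form $\int kL_q\,d\nu$ with $0\le k\le1/|I_\pm|$ and $\int k\,d\nu=1$. By (B.5) and (B.6), $\operatorname{Var}\bar L_\pm\le Cu/(b|I_\pm|)$. As $L_q$ is bounded,
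$$\operatorname{Var}R_{q(w)}\le Cb^{-2/3}+C\min\Big(1,\frac{u}{b\operatorname{dist}(w,\partial I)}\Big).$$
The last term integrates over $I$ to at most $C(u/b)\ln(2+b)$. Summing over the intervals proves (B.7).

**Conclusion.** At regular points, $|\mathbb E\xi_N(R_q)-\xi_N(q)|\le C\operatorname{Var}R_q$. Also $|\xi_N(q)-\xi(q)|\le C(1-q)/N$. On $I_u$, (B.5) gives $1-q=\mathbb E\operatorname{tr}V_q/N\le C/(u\sqrt\kappa)$. There are $O(\ln N)$ values of $u$, and summing over them gives
$$\int_{\rm regular}|\mathbb E\xi_N(R_q)-\xi(q)|\,\nu(dq)\le C\kappa^{-2/3}\mathcal E.$$

At regular points the integrand in (B.3) equals $\mathbb E\xi_N(R_q)-\Xi(q)$. For $\Xi_+\ge\xi$ all support points are regular, so $Q'(t)\ge-C\kappa^{-2/3}\mathcal E$.

For $\Xi_-\le\xi$ the other support points lie in $[0,a]$, where the integrand is $\mathbb E\xi_N(R_q)$. This is nonnegative, because $\xi_N(R)$ is a covariance kernel and the two samples are conditionally independent with the same law. So $Q'(t)\le C\kappa^{-2/3}\mathcal E$.

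Integrating in $t$ and using (B.4) proves (B.1). ∎

## Appendix C

Here we prove Lemmas 4 and 5.

**Proof of Lemma 4.** Let $U_\mu$ solve (A.1) on $\{m=\mu\}$, with $\Xi=\xi$, $\gamma=\gamma_\mu$, $E=\sqrt t\,H$ and $\kappa=1-t$. Take standard Gaussians $z\in\mathbb R^N$ and $y\in\mathbb R$, independent of each other and of $g$, and common to all $\mu$. Put
$$\Psi_\mu(t)=U_\mu\big(q_\mu,\sqrt{\kappa\xi'(q_\mu)}\,z\big)+\sqrt{tN\theta(q_\mu)}\,y-\frac{\kappa N}2\int\gamma_\mu\,d\theta+NJ\mu^p,$$
$$\Psi(t)=\lambda^{-1}\mathbb E\ln\sum_{\mu\in A}e^{\lambda\Psi_\mu(t)}.$$

Given $(g,z,y)$, sample $\mu$ with weight $e^{\lambda\Psi_\mu}$. Run its diffusion from time $q_\mu$, and then sample $\sigma$. Let $(\mu',\sigma')$ be a conditionally independent copy, and let $R'$ be the overlap of $\sigma$ and $\sigma'$.

Put $q'=\sqrt{q_\mu q_{\mu'}}$. Since $\xi$ is a pure power, $\xi'(q')$ and $\theta(q')$ are the geometric means of the corresponding values at $q_\mu$ and $q_{\mu'}$. With $\nu_\mu=d\gamma_\mu-\lambda\delta_{q_\mu}$, integration by parts as in (B.3) gives
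$$\Psi'(t)=-\frac N2\,\mathbb E\Big[\int\Delta(R_q,q)\,\nu_\mu(dq)+\lambda\Delta(R',q')\Big],$$
where $\Delta(R,q)=\xi_N(R)-R\xi'(q)+\theta(q)$.

All these overlaps are nonnegative, since the magnetizations are at least $1/2$. For $R\ge0$ and $q\ge1/4$,
$$\Delta(R,q)\ge c(R-q)^2-\frac{C(1-R)}N\ge-\frac{C(1-q)}N-\frac C{N^2}.$$
Since $\int(1-q)\,d\gamma_\mu\le K+1$ and $\beta\le N$, we obtain $\Psi(1)\le\Psi(0)+C$.

At $t=1$ keep only the $\mu$ that attains $Y(A)$. It is independent of $y$, so $\Psi(1)\ge\mathbb EY(A)$.

At $t=0$, comparison with the whole cube gives
$$\Psi_\mu(0)\le N\big[\mathcal P(\gamma_\mu,h_\mu)-h_\mu\mu+J\mu^p\big]+\sum_i\big(\psi_\mu(z_i)-\mathbb E\psi_\mu(z_i)\big).$$
The last sum equals $-\sqrt N\int\psi_\mu'\alpha\,dx$, where $\alpha(x)=N^{-1/2}\sum_i(1\{z_i\le x\}-\mathcal N(x))$. Subtract the same sum for one fixed element of $A$, which has mean zero. By Cauchy–Schwarz, the expected maximum of these sums is at most
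$$\sqrt N\,\Omega\Big(\int\mathcal N(1-\mathcal N)\,e^{|x|}dx\Big)^{1/2}=C\Omega\sqrt N.$$
Finally, $\Psi(0)\le\mathbb E\max_\mu\Psi_\mu(0)+\lambda^{-1}\ln(N+1)$. ∎

**Proof of Lemma 5.** We use two facts from [11] about a convex function $Z$ of a standard Gaussian vector.

- By Chen's theorem, $s\mapsto s^{-1}\ln\mathbb Ee^{sZ}$ is convex. Its value at $s=0$ is $\mathbb EZ$.
- By Ehrhard's inequality, $Z$ has the law of $T(G)$, where $T$ is convex and nondecreasing.

If $Z$ is 1-Lipschitz, then $T'\le1$ by Gaussian isoperimetry.

Let $Z=(Y-Nf)/\sqrt N$ and $s_0=\lambda_N\sqrt N=N^{3/14}$. The convex function $s^{-1}\ln\mathbb Ee^{sZ}-sv/2$ is at most $C\sqrt N\delta_N$ at 0. It is $O(\sqrt N\delta_N)$ at $s_0$ and at $2s_0$. On $[0,s_0]$, interpolation between 0 and $s_0$ bounds it from above, and extrapolation from $s_0$ and $2s_0$ bounds it from below. With $\varepsilon=N^{-1/15}$ and $N$ large, this gives
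$$|s^{-1}\ln\mathbb Ee^{sZ}-sv/2|\le\varepsilon\qquad(0\le s\le1/\varepsilon).\tag{C.1}$$
In particular $|\mathbb EZ|\le\varepsilon$. Since $Z$ is sub-Gaussian, a Taylor expansion at $s=\sqrt\varepsilon$ gives $\operatorname{Var}Z\ge v-C\sqrt\varepsilon$.

Bounding $T$ below by its tangent at $x$ gives $sT(x)-x^2/2\le\ln\mathbb Ee^{sZ}$. Take $s=1/\varepsilon$ and $x=x_0=(\sqrt v+\sqrt\varepsilon)/\varepsilon\ge\varepsilon^{-1/2}$. Then (C.1) yields
$$T(x_0)\le(\sqrt v+\sqrt\varepsilon)x_0+\varepsilon.$$
Also $T(0)\ge-2$. For $0\le x\le x_0/2$ use $T'(x)\le(T(x_0)-T(0))/(x_0-x)$. For larger $x$ use $T'\le1$, and for negative $x$ use the monotonicity of $T'$. In all cases
$$T'(x)\le\sqrt v+C\sqrt\varepsilon\,(1+|x|).\tag{C.2}$$

If $v\ge c$, the Poincaré inequality gives
$$v-C\sqrt\varepsilon\le\mathbb ET'(G)^2\le\sqrt v\,\mathbb ET'(G)+C\sqrt\varepsilon.$$
With (C.2), this shows that $\mathbb E|T'(G)-\sqrt v|\le C\sqrt\varepsilon$. For $v=0$ the same bound follows from (C.2) alone. The Gaussian $L^1$ Poincaré inequality and $|\mathbb EZ|\le\varepsilon$ now give $\mathbb E|T(G)-\sqrt v\,G|\le C\sqrt\varepsilon$. ∎

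## Appendix D

Here we prove Lemma 2. Let $s(\mu)$ be the entropy of a spin with mean $\mu$, and put
$$I(\mu)=\ln2-s(\mu)=\sum_{k\ge1}\frac{\mu^{2k}}{2k(2k-1)}.$$
Talagrand [16] proved that $\beta f=\ln2+\beta^2/2$ for $\beta\le\beta_p$, where
$$\beta_p^2=\inf_{0<q\le1}(1+q^{-p})I(q)\le2\ln2.$$
Since $I(q)\ge q^2/2$, we have $\beta_p\ge1$ for $p\ge4$. So the spin-glass phase lies in $\beta\ge1$. Convexity of $\beta f$ in $\beta$ gives $f\ge\beta_p$ at every temperature.

Let $p\ge10$, so that $\beta_p\ge\beta_{10}$. With $q=e^{-t}$, the product $(1+q^{-10})I(q)$ is a positive combination of exponentials in $t$, hence convex. The inequality $s(q)\le3(1-q)+\ln(1+e^{-6})$ shows that this product is at least $2e^{5t}(0.6906-3t)$.

On $[0,0.05]$ this minorant is log-concave. It exceeds $1.38$ at $t=0$ and $1.388$ at $t=0.05$. The product itself equals $2\ln2<1.388$ at $t=0$, so it increases beyond $t=0.05$. Therefore
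$$f^2\ge\beta_{10}^2\ge1.38.\tag{D.1}$$

Subtract from $H$ its average over $\{m=\mu\}$. This leaves $\mathbb EF_{N,\mu}$ unchanged and reduces the variance to $N(1-\xi_N(\mu)^2)$. Gaussian concentration gives $\phi_\mu(\lambda)\le\mathbb EF_{N,\mu}/N+\lambda/2$. By Jensen's inequality and Lemma 3(b), as $N\to\infty$,
$$S(\mu)\le\frac{s(\mu)}x+\frac x2(1-\mu^{2p})\qquad(\tfrac12<\mu<1,\;0<x\le1).\tag{D.2}$$
By Lemma 1(e), this also holds at $\beta=\infty$.

Let $\mu=e^{-t}\in\mathcal M$ and $u=pt/2$. Lemma 1(d) gives $0<u\le0.64$, so $\mu^p>0.27$. It also gives $S(\mu)=f-J_c\mu^p\ge f(1-\mu^p)$. Choose $x=f/(1+\mu^p)<1$ in (D.2). Then
$$s(\mu)\ge\frac{f^2}2\,\frac{1-\mu^p}{1+\mu^p}\ge0.69\tanh u.$$
Since $s(\mu)\le\frac t2\ln\frac{2e}t$, we obtain
$$t\le2e\exp\Big(-0.69\,p\,\frac{\tanh u}u\Big).\tag{D.3}$$

For $u\le0.64$ we have $u^{-1}\tanh u\ge0.88$. So (D.3) gives $u\le pe^{1-0.607p}\le0.063$. Then $u^{-1}\tanh u\ge0.998$, and a second use of (D.3) gives $1-\mu<t\le\epsilon_p$.

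On $[1-\epsilon_p,1)$,
$$\frac{J_c\,p(p-1)\mu^{p-2}}{\omega(\mu)}\le\frac{1.2\sqrt p\,(p-1)\,\epsilon_p\sqrt{2(0.688p-1)}}{1-\epsilon_p}.$$
The right side decreases for $p\ge10$ and is less than $0.66$ at $p=10$. This proves (8). By Lemma 1(c), $S+J_c\mu^p$ is strictly concave on this interval, which contains $\mathcal M$. So $\mathcal M$ is a single point. ∎
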